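# Fixed-Window Identification of Triangular Nonlinear Systems with Gaussian Noise via a Learned Arrival Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the identification of a nonlinear state-space model from $N$ windows of length $m$ with unknown initial states. The noise is Gaussian, the inputs are i.i.d., and the model is observable in $r$ steps in a triangular sense. The parameters are estimated together with one nonparametric arrival cost, shared by all windows, by minimizing logarithmic prediction errors. Suppose that the noise covariances and the equations carrying the state to the output are known, and that the parameters enter the other equations nondegenerately. Then the estimate is consistent for every fixed $m\ge r+1$, without any stability assumption, and no shorter window suffices. Its error is $N^{-1/2+e^{-\Omega(m)}}$ up to logarithms. A family of smooth two-state systems shows that no estimator can improve the form of this exponent. For stable systems that are identifiable in steady state, the parameters may enter every equation. Windows of length $O(\log\log N)$ then give the rate $(Nm)^{-1/2}$, and this length is necessary in the worst case. The main tool is an observability inequality for state distributions whose Hölder exponent tends to one exponentially fast.

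**Keywords:** Nonlinear system identification, Estimation, Observability

## I. Introduction

Identification data often come in short pieces. Experiments on an unstable plant have to be stopped early, and long records are cut into windows to be processed in parallel. Each window starts from an unknown state. Estimating these states one by one creates an incidental parameter problem [5]. Discarding a burn-in requires a system that forgets, and it takes order $\log N$ steps to push an exponential transient below $N^{-1/2}$.

Simpson et al. [1] proposed another route. Their Prediction Error Method (PEM) uses Moving Horizon Estimation (MHE) with an arrival cost that is common to all windows and is tuned together with the parameters. For linear systems, they proved that the true parameter, with a suitable arrival cost, minimizes the expected prediction error. They left consistency open.

Their argument needs only two moments of the initial states. For a nonlinear system the whole distribution matters. Recovering it is a Gaussian deconvolution problem, for which logarithmic rates are typical. It is therefore unclear whether a learned arrival cost can work at a fixed horizon, and how accurately.

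#### Contribution

We answer this question for models with Gaussian noise, i.i.d. inputs and at most linear growth that satisfy a triangular observability condition. The pooled initial states only need sub-Gaussian tails.

- **Observability (Theorem 1).** If two initial distributions give output laws at distance $\varepsilon$ over $k+r$ steps, the state laws after $k$ steps are at distance at most $C\varepsilon^{1-q^{k+1}}$, with $q<1$. Stability is not required.
- **A fixed window suffices (Theorem 2).** With known sensing equations and covariances, and a nondegenerate parameterization, the estimate is consistent for every $m\ge r+1$. The error is $N^{-(1-q^{m-r})/2}$ up to logarithms, also for unstable systems.
- **Unknown sensing (Theorem 3).** For stable systems identifiable in steady state, $m\ge C\log\log N$ gives the parametric rate. A fixed window gives a polynomial rate if the sensing is linear or if the data form one stationary record.
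- **Lower bound (Theorem 4).** Over a family satisfying all our assumptions, every estimator loses a factor $N^{100^{-m}/400}$ relative to $N^{-1/2}$ when $3\le m\le\frac1{10}\log\log N$.

Our estimator keeps the constant learned arrival cost and the decoupled windows of [1]. It integrates over the state trajectory instead of minimizing over it. We make no claim about the minimizing version.

#### Related Work

Zhou and Köhler [2] scale the method of [1] to large models and explicitly leave statistical guarantees aside. Schiller and Müller [3] bound the effect of fixing the initial state in simulation error minimization. The many-trajectory rates in [4] assume a finitely parameterized trajectory law. Likelihoods of short blocks are classical for stationary hidden Markov models [11].

Joint maximum likelihood over a parameter and a mixing distribution is due to Kiefer and Wolfowitz [6], who assume identifiability. For panel data, exact moment conditions exist in special models [7], and approximate ones give a bias for average effects that decays exponentially in the panel length [8]. Hu and Shum [9] identify latent dynamics from a few periods by assuming that certain operators are injective. Dedecker, Samson and Taupin [10] estimate scalar autoregressions observed with error, at the parametric rate for suitable regression functions and noise laws.

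Qualitative observability of distributions is known for invertible output maps [12], and for linear systems or systems without process noise [13]. The triangular form goes back to [16]. Trading smoothing against the cost of observation, and iterating the resulting inequality, is an idea from the control of the heat equation [14], [15].

#### Outline

Section II states the problem and Section III the method. Section IV proves the observability inequality. Sections V and VI treat known and unknown sensing equations. Section VII gives the lower bound, and Section VIII concludes.

## II. Problem Statement

The model is

$$x_{t+1}=f(x_t,u_t;\theta)+w_t,\qquad y_t=g(x_t;\theta)+v_t,\tag{1}$$

with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^p$, and $\theta$ in a compact convex set $\mathcal P\subset\mathbb R^{n_\theta}$. The noises $w_t\sim\mathcal N(0,Q(\theta))$ and $v_t\sim\mathcal N(0,R(\theta))$ and the inputs $u_t$ are mutually independent i.i.d. sequences. The inputs lie in a compact set.

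The functions $f,g,Q,R$ and their derivatives in $\theta$ are continuous. For some $L\ge1$,

$$|f|+|g|+|\partial_\theta f|+|\partial_\theta g|\le L(1+|x|),\qquad L^{-1}I\preceq Q,R\preceq LI,\qquad |\partial_\theta Q|+|\partial_\theta R|\le L.$$

The data are $N$ windows $D^{(i)}=(u^{(i)}_{1:m-1},y^{(i)}_{1:m})$ generated with parameter $\theta^\star$. They are independent, except in Theorem 3(c).

Window $i$ starts from $x_1=s^{(i)}+w_0$, where $s^{(i)}$ plays the role of $f(x_0,u_0;\theta^\star)$ and is independent of the noises and inputs of the window. Its law $\eta_i$ is unknown and may be a point mass. We only assume that $\eta^\star=\frac1N\sum_i\eta_i$ belongs to

$$\mathcal A=\Big\{\eta\text{ a probability law}:\ \int e^{|s|^2/B^2}\,d\eta\le2\Big\}$$

for a known $B$.

**Assumption 1 (triangular observability).** For each $\theta$ there are matrices $S_1,\dots,S_r$ with orthonormal rows, with $S_r=I$ and $S_0$ empty, such that for $j=1,\dots,r$,

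$$\big(g(x;\theta),\,S_{j-1}f(x,u;\theta)\big)=\Phi_j(S_jx,u;\theta),\qquad |z-z'|\le L\,|\Phi_j(z,u;\theta)-\Phi_j(z',u;\theta)|.$$

We call $\Phi_1,\dots,\Phi_r$ the *sensing equations*.

**Remark 1.** Every observable linear system satisfies Assumption 1. So does every system with state blocks $x^1,\dots,x^r$ of the form

$$y=g(x^1)+v,\qquad x^j_+=f_j(x^1,\dots,x^{j+1},u)+w^j\quad(j<r),\qquad x^r_+=f_r(x,u)+w^r,$$

provided that $g$ is bi-Lipschitz and each $f_j$, $j<r$, is Lipschitz in $x$ and bi-Lipschitz in $x^{j+1}$, uniformly in the other arguments. No further condition is placed on $f_r$. Sampled mechanical models $x^1_+=x^1+\Delta t\,x^2+w^1$ with measured positions are the case $r=2$.

*Notation.* For a signed measure or an integrable function, $\|\nu\|$ is the total mass of $|\nu|$. We write $\gamma_\Gamma=\mathcal N(0,\Gamma)$ and $\gamma_*=\gamma_{I/(2L)}$. The kernel $P_\theta$ maps $x_t$ to $x_{t+1}$, averaged over the input. The kernel $K_{j,\theta}$ maps $x_1$ to $(u_{1:j-1},y_{1:j})$. By marginalization,

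$$\|\rho P_\theta^tK_{j,\theta}\|\le\|\rho K_{m,\theta}\|\qquad(t+j\le m).\tag{2}$$

We use freely that two uniformly nondegenerate Gaussians with bounded covariances satisfy $\|\mathcal N(\mu,\Sigma)-\mathcal N(\mu',\Sigma')\|\le C(|\mu-\mu'|+|\Sigma-\Sigma'|)$. Constants $C,c>0$ may change from line to line. They do not depend on $N,m,\theta^\star,\eta^\star$ unless stated.

## III. Prediction Error Method with a Learned Arrival Distribution

For $\eta\in\mathcal A$, let $p_{\theta,\eta}=(\eta*\gamma_{Q(\theta)})K_{m,\theta}$. The same symbol denotes the density of the outputs given the inputs. The estimate is

$$(\hat\theta,\hat\eta)\in\arg\min_{\theta\in\mathcal P,\ \eta\in\mathcal A}V_N(\theta,\eta),\qquad V_N(\theta,\eta)=-\sum_{i=1}^N\log p_{\theta,\eta}(D^{(i)}).\tag{3}$$

Each term is a sum of logarithmic one-step prediction errors. Up to normalization, $p_{\theta,\eta}$ is the integral of $e^{-\mathcal L_{\rm MHE}/2}$ over the state trajectory. Here $\mathcal L_{\rm MHE}$ is the usual MHE cost with the constant arrival cost

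$$-2\log\int\exp\big(-\tfrac12|x_1-s|^2_{Q(\theta)^{-1}}\big)\,d\eta(s).$$

This arrival cost is quadratic when $\eta$ is Gaussian. The $N$ terms of (3) can be evaluated in parallel, and the problem is convex in $\eta$.

Put $p^\star=p_{\theta^\star,\eta^\star}$, which is the average of the laws of the windows. The following lemma adapts standard arguments for Gaussian mixtures [17], [18].

**Lemma 1.** Let $m\le(\log N)^{1/3}$ and let $N$ be large. With probability at least $1-1/N$, every pair with $V_N(\theta,\eta)\le V_N(\theta^\star,\eta^\star)$ satisfies

$$\|p_{\theta,\eta}-p^\star\|\le\varepsilon_N:=C(\log N)^{(n+1)/2}N^{-1/2}.$$

*Proof.* *1) Truncation.* With probability at least $1-N^{-2}$, all $s^{(i)}$ and all noises are bounded by $C\sqrt{\log N}$. Every output vector then lies in a fixed box $\mathcal Y$ of volume $(C^m\sqrt{\log N})^{pm}\le N$.

*2) Covering.* Given $x_1$, the output density is at most $C^m$ and its $\theta$-gradient is at most $C^m(1+|x_1|)$. Hence, with $\pi=\eta*\gamma_{Q(\theta)}$ and $\pi'=\eta'*\gamma_{Q(\theta')}$,

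$$\sup|p_{\theta,\eta}-p_{\theta',\eta'}|\le N\big(|\theta-\theta'|+\|\pi-\pi'\|\big).$$

Take a centered cube of side $T=C\sqrt{\log N}$ outside which every such $\pi$ has mass at most $N^{-6}$. Periodize $\pi$ on this cube. Its Fourier coefficients are at most $T^{-n}e^{-c|k|^2/T^2}$, so those with $|k|_\infty>C\log N$ contribute at most $N^{-6}$. Round the remaining $O((\log N)^n)$ coefficients to precision $N^{-7}$, and round $\theta$ likewise. This splits the densities $p_{\theta,\eta}$ into $\exp(C(\log N)^{n+1})$ cells of uniform diameter at most $N^{-3}$.

*3) Union bound.* Call $p$ *far* if $\|p-p^\star\|>\varepsilon_N$. In each cell containing a far density, choose one, say $p_0$, and set $Z=1_{\mathcal Y}\sqrt{(p_0+N^{-3})/p^\star}$. If a member of this cell fits at least as well as $p^\star$ and all outputs lie in $\mathcal Y$, then $\prod_iZ(D^{(i)})\ge1$. Independence and the arithmetic-geometric mean inequality give

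$$\mathbb E\prod_iZ(D^{(i)})\le\Big(\int Z\,dp^\star\Big)^N\le\big(1-\varepsilon_N^2/8+1/N\big)^N.$$

Markov's inequality and a union bound over the cells finish the proof. ∎

It remains to turn a small distance between window laws into a small distance between parameters.

## IV. Observability of the State Distribution

In this section $\theta$ is fixed and omitted.

**Theorem 1.** Under Assumption 1, there are $C$ and $q\in(0,1)$, depending only on $n,p,r,L$, with the following property. For every finite signed measure $\nu$ and every $k\ge0$, the measure $\rho=\nu*\gamma_*$ satisfies

$$\|\rho P^k\|\le C\,\|\rho K_{k+r}\|^{1-q^{k+1}}\,\|\nu\|^{q^{k+1}}.\tag{4}$$

**Remark 2.** For $\|\nu\|\le2$ and $\varepsilon=\|\rho K_{k+r}\|$, the right side is at most $C\varepsilon+C\exp(-q^{-k-1})$. Thus the later state law is determined by the outputs with a Lipschitz constant, up to a doubly exponentially small error.

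The proof rests on one estimate. A smoothed measure of mass $s$ cannot oscillate much faster than frequency $\sqrt{\log(1/s)}$. A map with a Lipschitz inverse preserves this property, and deconvolving at that frequency costs only a power of $s$.

**Lemma 2.** Let $\rho=\nu*\gamma_*$ on $\mathbb R^a$ with $\|\nu\|\le1$. Let $\Phi:\mathbb R^a\to\mathbb R^b$ be continuous with $|z-z'|\le L|\Phi(z)-\Phi(z')|$. Then

$$\|(\Phi_\#\rho)*\gamma_\Gamma\|\ge c\,\|\rho\|^{1+\kappa},$$

where $c,\kappa>0$ depend only on $a,b,L$ and an upper bound for $|\Gamma|$.

*Proof.* Let $s=\|\rho\|\in(0,1]$. In each dimension, fix an even Schwartz function $\chi$ whose Fourier transform is real, equals one on the unit ball, and vanishes outside the ball of radius two. Define $\chi_M$ by $\hat\chi_M(\omega)=\hat\chi(\omega/M)$. We bound the $L^1$ norm of a function by a Sobolev norm of its Fourier transform.

*1) A Lipschitz witness.* For $M\ge1$ we have $\|\gamma_*-\gamma_**\chi_M\|\le Ce^{-cM^2}$. So $M=C\sqrt{\log(e/s)}$ gives $\|\rho-\rho*\chi_M\|\le s/2$. The function $h=\chi_M*\operatorname{sign}\rho$ then satisfies

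$$\int h\,d\rho\ge s/2,\qquad |h|\le C,\qquad \operatorname{Lip}h\le CM.$$

*2) Transport.* The function $h\circ\Phi^{-1}$ is $CLM$-Lipschitz on the range of $\Phi$. Extend it to $\mathbb R^b$ with the same Lipschitz constant and clip it. This gives $H$ with $|H|\le C$ and $\int H\,d\Phi_\#\rho\ge s/2$.

*3) Deconvolution.* Let $M'$ be a large constant multiple of $M$, so that $\sup|H-H*\chi_{M'}|\le1/4$. Since $\|\Phi_\#\rho\|\le s$,

$$\int H*\chi_{M'}\,d\Phi_\#\rho\ge s/4.$$

Write $\chi_{M'}=\zeta*\gamma_\Gamma$, where $\hat\zeta(\omega)=\hat\chi(\omega/M')e^{\omega^\top\Gamma\omega/2}$. Then $\|\zeta\|\le Ce^{CM'^2}\le Cs^{-\kappa}$, and

$$\frac s4\le\int H*\zeta\;d\big((\Phi_\#\rho)*\gamma_\Gamma\big)\le Cs^{-\kappa}\,\|(\Phi_\#\rho)*\gamma_\Gamma\|.\qquad∎$$

*Proof of Theorem 1.* *1) The case $k=0$.* Normalize $\|\nu\|=1$ and fix the inputs. Define

$$Z_0=x_1,\qquad Z_j=(\tilde y_1,\dots,\tilde y_j,\ S_{r-j}x_{j+1}),$$

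as follows. In passing from $Z_j$ to $Z_{j+1}$, we add fresh standard Gaussian noise to the stored outputs $\tilde y_1,\dots,\tilde y_j$ and set $\tilde y_{j+1}=y_{j+1}$.

By Assumption 1, $Z_{j+1}$ is the image of $Z_j$ under $(\tilde y,z)\mapsto(\tilde y,\Phi_{r-j}(z,u_{j+1}))$, plus independent Gaussian noise. This map has an $L$-Lipschitz inverse, and the noise covariance lies between $L^{-1}I$ and $LI$.

Let $\rho_j$ be the signed law of $Z_j$ when $x_1$ has signed law $\rho$. Each $\rho_j$ has the form $\nu_j*\gamma_*$ with $\|\nu_j\|\le1$. Lemma 2 gives $\|\rho_{j+1}\|\ge c\|\rho_j\|^{1+\kappa}$.

The last variable $Z_r$ is $y_{1:r}$ plus independent noise, and adding noise cannot increase total variation. Averaging over the inputs, we get $\|\rho K_r\|\ge c\|\rho\|^{1/\alpha}$ with $\alpha=(1+\kappa)^{-r}$. By homogeneity,

$$\|\rho\|\le C\,\|\rho K_r\|^\alpha\,\|\nu\|^{1-\alpha}.\tag{5}$$

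*2) Iteration.* Put $q=1-\alpha$, $\varepsilon=\|\rho K_{k+r}\|$, $e_t=\|\rho P^t\|$ and $e_{-1}=\|\nu\|$. The process noise gives $\rho P^t=\nu'_t*\gamma_*$ with $\|\nu'_t\|\le e_{t-1}$. By (2) and (5),

$$e_t\le(C\varepsilon)^{1-q}e_{t-1}^q\qquad(0\le t\le k).$$

Induction yields (4). ∎

## V. Known Sensing Equations: A Fixed Window Suffices

**Assumption 2.** The covariances $Q,R$, the matrices $S_j$ and the maps $\Phi_j$ do not depend on $\theta$. Moreover,

$$\mathbb E|f(x,u;\theta)-f(x,u;\theta')|\ge c|\theta-\theta'|$$

for $x\sim\mathcal N(0,I)$ and an independent input $u$.

In Remark 1, this means that $\theta$ enters only $f_r$, and nondegenerately. No identifiability condition is imposed on the output laws.

**Theorem 2.** Let Assumptions 1 and 2 hold. For every fixed $m\ge r+1$ and all large $N$, with probability at least $1-1/N$,

$$|\hat\theta-\theta^\star|\le C_m\,\varepsilon_N^{\,1-q^{m-r}}.$$

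For $m\le r$, the law $p_{\theta,\eta}$ does not depend on $\theta$, so consistent estimation is impossible.

**Remark 3.** The system may be unstable and $f_r$ need not be differentiable in the state. The constant $q$ does not depend on $m$, so each additional sample shrinks the loss in the exponent by a fixed factor.

Under Assumption 2 the kernel $K_r$ does not depend on $\theta$, which proves the last claim of the theorem. We first show that one more output reveals $\theta$ when the state law is given.

**Lemma 3.** Let Assumptions 1 and 2 hold. For each $C_1$ there is $c>0$ such that

$$\|\pi K_{r+1,\theta}-\pi K_{r+1,\theta'}\|\ge c|\theta-\theta'|$$

for all $\theta,\theta'\in\mathcal P$ and all $\pi=\eta*\gamma_Q$ with $\int|s|^2d\eta\le C_1$.

*Proof.* *1) A limiting direction.* Suppose that the ratio of the two sides tends to zero along $(\theta_k,\theta_k',\pi_k)$, and put $\delta_k=|\theta_k-\theta_k'|$. Passing to a subsequence, we may assume that $\theta_k\to\theta$, that $\theta'_k\to\theta'$, that $(\theta_k-\theta_k')/\delta_k$ converges, and that $\eta_k\to\eta$ weakly.

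With $\pi=\eta*\gamma_Q$, Scheffé's lemma and the moment bound give $\int(1+|x|)\,d|\pi_k-\pi|\to0$. The quotients $(f(x,u;\theta_k)-f(x,u;\theta'_k))/\delta_k$ are bounded by $L(1+|x|)$ and converge pointwise to some $\Delta(x,u)$. By Assumption 2, $S_{r-1}\Delta=0$ and $\mathbb E|\Delta|>0$.

*2) Removing the sensing kernel.* Take the difference of the laws of $(u_1,y_1,x_2)$ under $(\theta_k,\pi_k)$ and $(\theta'_k,\pi_k)$, divided by $\delta_k$. By dominated convergence it tends in total variation to a measure $J$. Given $u_1=u$, the density of $J$ is

$$-\int\!\!\int_0^1\gamma_R(y_1-g(x))\;\Delta(x,u)\cdot\nabla\gamma_Q(x_2-f_\tau(x,u))\,d\tau\,d\pi(x),$$

where $f_\tau=\tau f(\cdot\,;\theta)+(1-\tau)f(\cdot\,;\theta')$.

By hypothesis, applying $K_r$ to the coordinate $x_2$ annihilates $J$. Integrating $J$ against any bounded function of $(u_1,y_1)$ leaves a measure of the form $\nu*\gamma_*$ in $x_2$. This measure vanishes by (5). Hence $J=0$.

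*3) Conclusion.* Take Fourier transforms in $(y_1,x_2)$. For almost every $u$ and all $\omega,\xi$,

$$\int\xi\cdot\Delta(x,u)\int_0^1e^{i\omega\cdot g(x)+i\xi\cdot f_\tau(x,u)}\,d\tau\,d\pi(x)=0.$$

Set $\xi=S_{r-1}^\top\omega'+\sigma b$, divide by $\sigma$, and let $\sigma\to0$. This gives

$$\int b\cdot\Delta(x,u)\,e^{i(\omega,\omega')\cdot\Phi_r(x,u)}\,d\pi(x)=0\qquad\text{for all }b,\omega,\omega'.$$

The map $\Phi_r(\cdot,u)$ is injective and $\pi$ has a positive density. So $\Delta=0$ almost everywhere, a contradiction. ∎

*Proof of Theorem 2.* Constants here may depend on $m$. Take two pairs $(\theta,\eta)$ and $(\theta',\eta')$, with state laws $\pi_t$ and $\pi'_t$. Put

$$\varepsilon=\|p_{\theta,\eta}-p_{\theta',\eta'}\|,\qquad\delta=|\theta-\theta'|,\qquad E_t=\|\pi_t-\pi_t'\|+\varepsilon,\qquad E_0=2.$$

Let $1\le t\le m-r$. Lemma 3 and the triangle inequality give

$$c\delta\le\|\pi_tK_{r+1,\theta}-\pi_tK_{r+1,\theta'}\|\le E_t.\tag{6}$$

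Write $\pi_t-\pi'_t=\nu_t*\gamma_*$. We have $\|\nu_1\|\le2$. For $t\ge2$, comparing the two transition kernels and using (6) gives

$$\|\nu_t\|\le\|\pi_{t-1}-\pi'_{t-1}\|+C\delta\le CE_{t-1}.$$

Both models share $K_r$, so $\|(\pi_t-\pi'_t)K_r\|\le\varepsilon$. Now (5) and $\varepsilon\le E_{t-1}$ give $E_t\le C\varepsilon^{1-q}E_{t-1}^q$. Hence

$$\delta\le CE_{m-r}\le C\varepsilon^{1-q^{m-r}},$$

and Lemma 1 concludes the proof. ∎

## VI. Unknown Sensing Equations: Stable Systems

We now allow $f,g,Q,R$ to depend on $\theta$ in any way compatible with Section II. An identifiability condition is then needed, already for linear systems.

**Assumption 3.**

1. For some norm $|\cdot|_*$ and some $\lambda<1$, we have $|f(x,u;\theta)|_*\le\lambda|x|_*+L$.
2. There is a bounded vector-valued function $\psi$ of a window of length $\ell$ whose steady-state mean $\Psi(\theta)$ satisfies $|\Psi(\theta)-\Psi(\theta')|\ge c|\theta-\theta'|$.

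**Theorem 3.** Let Assumptions 1 and 3 hold.

**(a)** There is $C_0$ such that, for $m\ge C_0\log\log N$, a two-stage refinement $\tilde\theta$ of (3) satisfies $|\tilde\theta-\theta^\star|=O_P((Nm)^{-1/2})$.

**(b)** Suppose that the sensing is linear. That is, given $x_1$ and the inputs, $y_{1:r}$ is Gaussian with mean $G(\theta)x_1+H(\theta)u_{1:r-1}$ and covariance $\Gamma(\theta)$, where $G,H,\Gamma$ are $C^1$ and $G(\theta)$ is injective. Then there are $m_0$ and $\alpha'>0$ such that $|\hat\theta-\theta^\star|=O_P(\varepsilon_N^{\alpha'})$ for every fixed $m\ge m_0$.

**(c)** Suppose that the data are the $N$ sliding windows of one stationary record, and that the steady-state law $\eta^\star$ of $f(x_t,u_t;\theta^\star)$ lies in $\mathcal A$. Then for every fixed $m\ge m_1:=\max(r+1,\ell)$,

$$|\hat\theta-\theta^\star|=O_P\big((\log N)^C\,N^{-(1-q^{m-m_1+1})/2}\big).$$

These bounds are uniform in $\theta^\star$ and, in (a) and (b), in the initial laws.

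**Remark 4.** One case remains open: unknown nonlinear sensing, arbitrary initial states and fixed $m$. For large $m$, inequality (12) below bounds the error by $C\varepsilon_N+\exp(-e^{cm})$. We do not know whether the last term can be removed.

*Proof.* *1) Forgetting.* Let $\|\nu\|_{(a)}=\int(1+|x|)^a\,d|\nu|$. We use Harris' theorem in the form of [19]. If $PV\le\lambda'V+b$ with $\lambda'<1$, and $P$ has a minorization on $\{V\le b'\}$ for some $b'>2b/(1-\lambda')$, then $P$ has a unique invariant law. It also contracts measures of zero mass geometrically in the $(1+V)$-weighted norm, with constants depending only on these data.

Assumption 3.1 gives the drift for $V=|x|_*^a$, $a=1,2$, and the Gaussian noise gives the minorization. So there are invariant laws $\bar\pi_\theta$ and a number $\beta<1$ with

$$\|\nu P_\theta^j\|_{(a)}\le C\beta^j\|\nu\|_{(a)}\qquad\text{whenever }\nu(\mathbb R^n)=0.\tag{7}$$

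With $\delta=|\theta-\theta'|$, comparing Gaussian kernels one step at a time gives

$$\|\nu(P_\theta-P_{\theta'})\|_{(1)}\le C\delta\|\nu\|_{(2)},\qquad\|\nu(K_{j,\theta}-K_{j,\theta'})\|\le Cj\delta\|\nu\|_{(1)}.\tag{8}$$

Below, $\pi=\eta*\gamma_{Q(\theta)}$ and $\pi'=\eta'*\gamma_{Q(\theta')}$ with $\eta,\eta'\in\mathcal A$. Define

$$M_t(\theta,\pi)=\pi P_\theta^tK_{\ell,\theta}\,\psi.$$

Summing $\bar\pi_\theta-\bar\pi_{\theta'}=\sum_{i\ge0}\bar\pi_\theta(P_\theta-P_{\theta'})P_{\theta'}^i$ shows that $\|\bar\pi_\theta-\bar\pi_{\theta'}\|_{(1)}\le C\delta$. The transients $(\pi'-\bar\pi_\theta)P^t_\theta$ and $(\pi'-\bar\pi_{\theta'})P^t_{\theta'}$ differ by

$$\sum_{i<t}(\pi'-\bar\pi_\theta)P_\theta^i(P_\theta-P_{\theta'})P_{\theta'}^{t-1-i}+(\bar\pi_{\theta'}-\bar\pi_\theta)P_{\theta'}^t.$$

By (7) and (8), the map $\theta\mapsto M_t(\theta,\pi')-\Psi(\theta)$ is therefore $C(t+1)\beta^t$-Lipschitz. Thus, for all large $t$,

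$$|M_t(\theta,\pi')-M_t(\theta',\pi')|\ge c\delta.\tag{9}$$

The same holds for any average over such $t$.

By Assumption 3.1, all state laws considered satisfy $\int e^{|x|}\le C$. Splitting at $|x|=2T$ and using (7), we get for $T\ge1$ and $t\ge k$,

$$|M_t(\theta,\pi)-M_t(\theta,\pi')|\le C\beta^{t-k}\big(T\,\|(\pi-\pi')P_\theta^k\|+e^{-T}\big).\tag{10}$$

*2) A doubly exponential bound.* Let $k\ge1$, let $m\ge2k+\max(r,\ell)$, and put $\varepsilon=\|p_{\theta,\eta}-p_{\theta',\eta'}\|$. By (8), $\|(\pi-\pi')K_{k+r,\theta}\|\le Ck(\varepsilon+\delta)$. Theorem 1 gives

$$\|(\pi-\pi')P_\theta^k\|\le Ck(\varepsilon+\delta)^{1-q^{k+1}}.\tag{11}$$

Also $|M_{2k}(\theta,\pi)-M_{2k}(\theta',\pi')|\le C\varepsilon$. For large $k$, combining this with (9)–(11) gives

$$\delta\le C\varepsilon+C\beta^k\big(Tk(\varepsilon+\delta)^{1-q^{k+1}}+e^{-T}\big).$$

Choose $T=\min(q^{-k},\beta^{-k/2})$. If $\delta\ge e^{-T}$, then $(\varepsilon+\delta)^{-q^{k+1}}\le e$, and so $\delta\le C\varepsilon+Ck\beta^{k/2}(\varepsilon+\delta)$. For large $k$ the last term is absorbed. In either case,

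$$\delta\le C\varepsilon+\exp(-e^{ck}).\tag{12}$$

*3) Proof of (a).* Take $k=\lceil C_1\log\log N\rceil$ with $C_1$ large. Compute (3) from the first $2k+\max(r,\ell)$ samples of each window. Let $\hat\pi$ and $\pi^\star$ be the estimated and the true pooled laws of $x_1$.

On the event of Lemma 1, (12) gives $|\hat\theta-\theta^\star|\le C\varepsilon_N$. Since $q^k\log N\le1$, (11) gives $\|(\pi^\star-\hat\pi)P_{\theta^\star}^k\|\le Ck\varepsilon_N$. Then (10) with $T=\log N$ yields

$$\sum_{t\ge2k}|M_t(\theta^\star,\hat\pi)-M_t(\theta^\star,\pi^\star)|\le C\beta^kk\,\varepsilon_N\log N\le N^{-1/2}.$$

Let $\bar M$ be the average of $M_t$ over $2k\le t\le m-\ell$. For $C_0$ large, there are at least $m/2$ such times. Let $\bar\psi$ be the corresponding empirical average of $\psi$ over all windows. It has mean $\bar M(\theta^\star,\pi^\star)$. Its variance is at most $C/(Nm)$, because by (7) the covariances within window $i$ are at most $C\beta^{|t-t'|}(1+\mathbb E|s^{(i)}|)$.

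Define $\tilde\theta$ as a minimizer of $|\bar\psi-\bar M(\theta,\hat\pi)|$ over $\mathcal P$. By (9),

$$c|\tilde\theta-\theta^\star|\le2\,|\bar\psi-\bar M(\theta^\star,\hat\pi)|=O_P\big((Nm)^{-1/2}\big).$$

*4) Proof of (b).* By (12), we may assume that $\delta$ is below any prescribed constant, provided $m_0$ is large and $\varepsilon$ is small. Consider the statistic

$$Z=G(\theta')^+\big(y_{1:r}-H(\theta')u_{1:r-1}\big).$$

Under $(\theta',\eta')$, its law is $\pi'*\gamma_{\Gamma'}$ for a bounded covariance $\Gamma'$. Under $(\theta,\eta)$, it equals $Ax_1+A'u_{1:r-1}$ plus Gaussian noise of covariance $\Gamma''$, where $A-I$, $A'$ and $\Gamma''-\Gamma'$ are $O(\delta)$. Its law is then $\tilde\pi*\gamma_{\Gamma'}$, with

$$\tilde\pi=\operatorname{Law}(As+A'u_{1:r-1})*\mathcal N\big(0,\ AQ(\theta)A^\top+\Gamma''-\Gamma'\big).$$

For small $\delta$ the last covariance dominates $I/(2L)$, and $\|\tilde\pi-\pi\|_{(1)}\le C\delta$. Lemma 2 with $\Phi$ the identity gives $\|\tilde\pi-\pi'\|\le C\varepsilon^{\alpha'}$. By (7),

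$$|M_{2k}(\theta,\pi)-M_{2k}(\theta,\pi')|\le C\beta^{2k}\delta+C\varepsilon^{\alpha'}.$$

For a large fixed $k$, (9) now gives $\delta\le C\varepsilon^{\alpha'}$. Lemma 1 concludes.

*5) Proof of (c).* Group the windows by their index modulo $m+\lceil C\log N\rceil$. By (7), the joint law of each group is within $N^{-2}$ of that of independent windows. A pair that fits all the data at least as well as the truth does so on at least one group. Applying Lemma 1 to each group, we get

$$\varepsilon:=\|p_{\hat\theta,\hat\eta}-p^\star\|\le C\varepsilon_N\sqrt{\log N}$$

with probability tending to one.

Under $p^\star$, the subwindows of length $m-1$ starting at times 1 and 2 have the same law. Hence $\|(\hat\pi-\hat\pi P_{\hat\theta})K_{m-1,\hat\theta}\|\le2\varepsilon$. Theorem 1 with $k=m-m_1$ gives

$$\|\hat\pi P_{\hat\theta}^k-\hat\pi P_{\hat\theta}^{k+1}\|\le C\varepsilon^{1-q^{k+1}}.$$

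By telescoping and (7), $\|\hat\pi P^k_{\hat\theta}-\bar\pi_{\hat\theta}\|\le Cj\varepsilon^{1-q^{k+1}}+C\beta^j$ for every $j\ge1$. Finally, $|M_k(\hat\theta,\hat\pi)-\Psi(\theta^\star)|\le C\varepsilon$. Take $j=\lceil C\log N\rceil$ and use Assumption 3.2. ∎

## VII. A Counter-Example for Short Windows

One might hope that a better estimator attains $N^{-1/2}$ at a fixed window. We show that this fails, even for stable systems with known sensing.

**Theorem 4.** There is a family of $C^\infty$ systems with $n=r=2$, $p=1$, no input, $\mathcal P=[0,1]$ and $B=10$, satisfying Assumptions 1–3 with common constants, with the following property. For all large $N$ and $3\le m\le\frac1{10}\log\log N$, the family contains a system for which every estimator $\check\theta$ satisfies

$$\sup_{\theta^\star\in\mathcal P,\ \eta^\star\in\mathcal A}\mathbb P\Big(|\check\theta-\theta^\star|\ge\tfrac12N^{-1/2+100^{-m}/400}\Big)\ge\frac13.$$

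The bounds of Theorems 2 and 3(a) hold uniformly over the family.

**Remark 5.** This is a minimax statement: the system depends on $N$ and $m$, and is known to the estimator up to $\theta$. Over this family, the loss in the exponent at a fixed window lies between $100^{-m}/400$ and $q^{m-2}/2$. In the stated range of $m$, the error exceeds $N^{-1/2}$ by a factor of at least $\frac12e^{\sqrt{\log N}}$. So the order $\log\log N$ in Theorem 3(a) is sharp.

The idea is to hide a fast oscillation in the initial distribution. The dynamics lower its frequency at each step while the outputs barely see it. At a prescribed time it emerges as a shift that imitates a change of $\theta$.

*Proof.* *1) The systems.* For a large $\Lambda$ and $j\ge1$, put

$$\Lambda_j=10^{j-1}\Lambda,\qquad c_j=e^{-\Lambda_j^2/100},\qquad W_0=c_1^{-1/4},\qquad\Lambda_0=\frac1{2W_0},$$

and define

$$h(\xi,a)=\sum_{j=1}^mc_j\sin(\Lambda_j\xi)\sin(2\Lambda_{j-1}a).$$

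The function $h$ is odd in $a$ and $|h|\le2c_1$. Its first derivatives tend to zero uniformly as $\Lambda\to\infty$.

Let $\varphi$ be the standard normal density. Let $F(\xi,\cdot)$ be the increasing map that sends $\varphi$ to the density $\varphi(a)(1+h(\xi,a))$. The system has state $(\xi,d)$ and independent standard normal noises:

$$\xi_{t+1}=F(\xi_t,d_t)+w_t^1,\qquad d_{t+1}=\theta+w_t^2,\qquad y_t=\xi_t+v_t.$$

*2) The assumptions.* The inverse $D(\xi,\cdot)$ of $F(\xi,\cdot)$ solves

$$\int_{D(\xi,a)}^\infty\varphi=\int_a^\infty\varphi\,(1+h).$$

Compare upper tails for $a\ge0$ and lower tails for $a\le0$. Mills' ratio gives $|D-a|\le Cc_1/(1+|a|)$. Differentiating the identity then gives $\partial_aD=1+O(c_1)$ and $|\partial_\xi D|\le C\sup|\partial_\xi h|$. Thus $F-d$ and its first derivatives tend to zero uniformly as $\Lambda\to\infty$.

Assumptions 1 and 2 follow with $S_1=(1,0)$. Assumption 3.1 holds with the norm $|\xi|/2+|d|$.

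Next let $U(\xi,\theta)=\mathbb P(F(\xi,\theta+w^2)+w^1+v>0)$. We have $\partial_\theta U\ge c$, and the oscillation of $U$ in $\xi$ tends to zero as $\Lambda\to\infty$.

For a fixed law of $x_1$, we have $\mathbb P(y_3>0)=\mathbb E\,U(\xi_2,\theta)$, and the law of $\xi_2$ does not depend on $\theta$. So Lemma 3 holds with a uniform constant.

For $\psi=1\{y>0\}$, we have $\Psi(\theta)=\int U(\xi,\theta)\,d\bar\pi_\theta$. The bound $\|\bar\pi_\theta-\bar\pi_{\theta'}\|\le C|\theta-\theta'|$ uses only Assumption 3.1, so Assumption 3.2 holds uniformly for large $\Lambda$. This proves the last claim of the theorem.

*3) Two hypotheses.* Choose

$$\Lambda^2=100^{-m}\log N,\qquad\delta=W_0N^{-1/2}=N^{-1/2+100^{-m}/400}.$$

The restriction on $m$ gives $\Lambda^2\ge(\log N)^{0.53}$, so $W_0$ dominates every power of $m$. Define

$$W_j=2W_{j-1}e^{\Lambda_j^2}/c_j\quad(j\ge1),\qquad b_j(a)=W_j\sin(2\Lambda_ja)\quad(j\ge0).$$

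By induction, $W_{j-1}\le e^{0.02\Lambda_j^2}$. Hence, for $j\ge1$,

$$W_je^{-\Lambda_j^2}\le2e^{0.03\Lambda_j^2}.\tag{13}$$

In particular, $\delta\sum_{j<m}W_j\le\delta mN^{0.0002}\le1/2$.

Take i.i.d. windows with $s=(a_0,\theta)$. This $s$ is the image under $f$ of $x_0=(0,a_0)$, because $h(0,\cdot)=0$. The hypotheses are:

- **A:** $\theta=\delta$, and $a_0$ has density $\varphi$.
- **B:** $\theta=0$, and $a_0$ has density $\varphi\cdot\big(1+\delta\sum_{j=1}^{m-1}b_j\big)$.

Both laws of $s$ belong to $\mathcal A$.

*4) Likelihood ratios.* Put $a_t=F(\xi_t,d_t)$ for $t\ge1$. As a reference law, let $a_0,\dots,a_{m-1}$ be i.i.d. standard normal, with $\xi_t=a_{t-1}+w^1_{t-1}$ and $y_t=\xi_t+v_t$. From now on, expectations refer to this law. Under it, the triples $(a_{t-1},\xi_t,y_t)$ are independent.

Let $\Pi=\prod_{t=1}^{m-1}(1+h(\xi_t,a_t))$, so that $\Pi=1+O(mc_1)$. The output densities relative to the reference law are

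$$\mathcal L_A=\mathbb E\Big[\Pi\,\exp\Big(\delta\sum_{t=1}^{m-1}D(\xi_t,a_t)-\tfrac{m-1}2\delta^2\Big)\,\Big|\,y\Big],\qquad
\mathcal L_B=\mathbb E\Big[\Pi\Big(1+\delta\sum_{j=1}^{m-1}b_j(a_0)\Big)\,\Big|\,y\Big].$$

We have $|D-a|\le Cc_1$, $|b_0(a)-a|\le|a|^3/(6W_0^2)$, $c_1=W_0^{-4}$ and $\delta\le W_0^{-2}$. Expanding the exponential therefore gives, in $L^2$,

$$\mathcal L_A=\mathbb E[\Pi\mid y]+\delta\sum_{t=1}^{m-1}\mathbb E[b_0(a_t)\mid y_{t+1}]+O(m^2\delta W_0^{-2}).\tag{14}$$

*5) The oscillation descends one level per step.* For one triple $(a,\xi,y)$, define

$$(T_y\phi)(a')=\mathbb E[\phi(a)\mid y]+\sum_{i=1}^m\frac{c_i}{W_{i-1}}\,\mathbb E[\phi(a)\sin(\Lambda_i\xi)\mid y]\;b_{i-1}(a').$$

This equals $\mathbb E[\phi(a)(1+h(\xi,a'))\mid y]$. Regard $T_y$ as a matrix in the basis $1,b_0,\dots,b_{m-1}$, with the $\ell^1$ norm on coefficients. By independence of the triples, $\mathbb E[\Pi\,b_j(a_0)\mid y_{1:m}]$ is the coefficient of $1$ in $T_{y_m}\cdots T_{y_1}b_j$.

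Given $y$, the pair $(a,\xi)$ is Gaussian with mean $(y/3,2y/3)$, variances $2/3$ and covariance $1/3$. So for every real $\omega$,

$$\mathbb E\big[e^{i(2\Lambda_ja-\omega\xi)}\mid y\big]=e^{2i(\Lambda_j-\omega)y/3}\;e^{-\Lambda_j^2-(\omega-\Lambda_j)^2/3}.\tag{15}$$

Let $T_y^0$ be the matrix that maps

$$1\mapsto1,\qquad b_0\mapsto\mathbb E[b_0(a)\mid y]\cdot1,\qquad b_j\mapsto b_{j-1}\quad(j\ge1).$$

We claim that $\|T_y-T_y^0\|\le2c_1$ for all $y$. For the columns $1$ and $b_0$, this follows from $|b_0|\le W_0\le W_{i-1}$ and $\sum_ic_i\le2c_1$.

For the column $b_j$ with $j\ge1$, apply (15) with $\omega=\pm\Lambda_j$. By the choice of $W_j$, the coefficient of $b_{j-1}$ is $1+O(e^{-4\Lambda_j^2/3})$. Every other coefficient involves only frequencies $\omega\in\{0,\pm\Lambda_i\}$ with $|\omega-\Lambda_j|\ge0.9\Lambda_j$. By (13) and (15), the total error in this column is at most $Ce^{-0.24\Lambda_j^2}\le2c_1$. This proves the claim.

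Any product of matrices $T^0_y$ has norm at most $W_0$, since a basis vector passes through $b_0\mapsto1$ at most once. Expanding in the errors gives

$$\|T_{y_m}\cdots T_{y_1}-T^0_{y_m}\cdots T^0_{y_1}\|\le W_0\big((1+2c_1W_0)^m-1\big)\le4mW_0^{-2}.$$

For $1\le j<m$, the product of the $T^0_{y_t}$ sends $b_j$ to $b_0$ in $j$ steps, and then to the constant $\mathbb E[b_0(a_j)\mid y_{j+1}]$. Therefore $\mathcal L_B$ has the same expansion (14) as $\mathcal L_A$.

*6) Conclusion.* Since $\mathcal L_B\ge1/4$, the squared Hellinger distance between the two window laws is at most

$$4\,\mathbb E(\mathcal L_A-\mathcal L_B)^2\le Cm^4\delta^2W_0^{-4}=\frac{Cm^4}{NW_0^2}=o(1/N),$$

uniformly in $m$. The total variation distance between the laws of $N$ windows thus tends to zero. The two parameters differ by $\delta$, so Le Cam's two-point argument [20] gives the result. ∎

## VIII. Conclusion and Outlook

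For triangular nonlinear systems with Gaussian noise, one learned arrival cost can replace a long burn-in. With known sensing and a nondegenerate parameterization, a window one sample longer than the observability index gives consistency, even without stability. The worst-case loss in the rate exponent then decays exponentially in the window length, and no faster. For stable systems identifiable in steady state, the shortest window that gives the parametric rate has order $\log\log N$ in the worst case.

The case described in Remark 4 remains open, as do feedback data and observable systems without triangular structure. Our results are also statistical rather than algorithmic. It would be useful to know how accurately the integral in (3) must be computed, and whether a corrected MHE solution can supply it.
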